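# Stochastic Subspace Descent at an Affine-Invariant Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozak, Becker, Doostan and Tenorio proved that stochastic subspace descent minimizes a function with $\lambda$-Lipschitz gradient and Polyak–Łojasiewicz constant $\gamma$ using $O((d\lambda/\gamma)\ln(1/\varepsilon))$ directional derivatives. Later work replaced $d\lambda$ by a bound $\tau$ on the trace norm of the Hessian. We replace $\tau/\gamma$ by the smallest value $K_*$ that this ratio takes over linear changes of variables, without assuming convexity. Our method learns the distribution of its search directions from function values and knows neither $K_*$ nor the minimum value. It uses $O(K_*\ln(d\Lambda/\varepsilon))+\mathrm{poly}(d,\ln\Lambda)$ evaluations in expectation, where $\Lambda$ bounds $\lambda/\gamma$ and the range of the changes of variables. The Euclidean condition number therefore enters only through its logarithm. For twice continuously differentiable objectives, the almost sure linear rate depends only on the rank of the Hessian at the limit.

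## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ may be non-convex and the cost of a method is its number of evaluations of $f$. Write $f_e=f-f_*$ for the gap to the minimum. Stochastic subspace descent (SSD) is the recursion
$$x_{k+1}=x_k-\alpha P_kP_k^\top\nabla f(x_k),\tag{1}$$
with independent $d\times\ell$ matrices satisfying $\mathbb E P_kP_k^\top=I$ and $P_k^\top P_k=(d/\ell)I$.

The main theorem of [12] assumes a $\lambda$-Lipschitz gradient and the Polyak–Łojasiewicz (PL) inequality with constant $\gamma$. It shows that $f(x_k)\to f_*$ almost surely and in $L^1$, and its corollary gives the contraction factor $1-\ell\gamma/(d\lambda)$. For every $\ell$, this amounts to $O((d\lambda/\gamma)\ln(1/\varepsilon))$ directional derivatives.

That bound depends on the coordinates in which the problem is posed. Changing the unit of one parameter can make $\lambda/\gamma$ arbitrarily large. A suitable covariance for $P_k$ would undo such a change, but it is unknown. It also cannot be read from one Hessian, since the Hessian of a PL function may be indefinite and vary from point to point.

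The authors of [12] suggest choosing directions adaptively, and they report experiments in which an intrinsic dimension seems to govern convergence. We give an adaptive method which, after a polynomial overhead, matches the guarantee available in the best linear coordinates.

### 1.1. Related work

**Isotropic directions.** The analysis of (1) was developed further in [13]. Yue et al. [24] introduced bounds in terms of the Hessian spectrum, and [20] studies adaptation to matrix smoothness. The strongest result we know for non-convex PL functions is due to Akiyama [1]. If $f\in C^2$ and $\|\nabla^2f(x)\|_*\le\tau$ everywhere, the Gaussian two-point method needs $O((\tau/\gamma)\ln(1/\varepsilon))$ evaluations. This can remove the factor $d$, but it remains at least linear in the Euclidean condition number.

**Learning a covariance.** Covariance adaptation is the basis of CMA-ES [10] and natural evolution strategies [22]. The guarantees we know for learning a useful covariance concern quadratic or strongly convex objectives [8, 18, 21, 23]. With gradient access, [7, 14] compete with the best preconditioner for strongly convex functions.

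**Methods that use convexity.** Momentum accelerates subspace methods on convex functions [19]. Cutting planes give logarithmic dependence on conditioning for convex [17] and star-convex [16] functions. They need cuts that retain a minimizer, and the PL inequality does not supply these. We know of no earlier bound polynomial in $d$, $K_*$ and $\ln(\lambda/\gamma)$ for general PL functions.

**Borrowed ideas.** Adding a value-based Hessian estimate to an inverse covariance appears in [23] and, with a log-determinant argument, in bandit convex optimization [6, 15]. The trace-minus-log-determinant potential is due to Byrd and Nocedal [3]. Lee and Valiant [16] differentiate a smoothed transform of the objective with respect to the smoothing width. Keeping the best trial point is standard in direct search [2], logarithmically spread radii are used in [9], and our scale update resembles Rechenberg's success rule [4]. Our contribution is an analysis in which the PL inequality takes the place of convexity.

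### 1.2. Structure of this document and contributions

Section 2.1 defines $K_*$ and states the convergence theorem and a corollary on intrinsic dimension. Section 2.2 gives the algorithm. Section 3 compares the bounds on examples. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Also $t_-=\max(-t,0)$.

## 2. Main results

### 2.1. Convergence at an affine-invariant rate

**Assumptions.** Let $d\ge2$ and let $f$ be non-constant. The hypotheses on $f$ are those of the main theorem of [12].

- **(A1)** $f$ is differentiable and $\nabla f$ is $\lambda$-Lipschitz.
- **(A2)** $f$ has a minimizer, with value $f_*$.
- **(A3)** $\|\nabla f(x)\|^2\ge2\gamma f_e(x)$ for all $x$, where $\gamma>0$.

By (A1), the Hessian exists almost everywhere. Fix any $\Lambda\ge\lambda/\gamma$.

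**Definition 1.** For $K\ge1$, a symmetric matrix $S$ with $0\prec S\preceq(\Lambda/\lambda)I$ is *$K$-admissible* if
$$\|S^{1/2}\nabla^2f(x)S^{1/2}\|_*\le1\ \text{ for a.e. }x,\qquad \nabla f(x)^\top S\,\nabla f(x)\ge\frac{2f_e(x)}K\ \text{ for all }x.\tag{2}$$
Let $K_*$ be the infimum of the $K$ for which such a matrix exists.

Condition (2) says that $z\mapsto f(S^{1/2}z)$ has trace-norm bound $1$ and PL constant $1/K$. Let $\tau=\operatorname{ess\,sup}\|\nabla^2f\|_*$. Then $\tau\ge\gamma$, because $2\gamma f_e\le\|\nabla f\|^2\le2\tau f_e$. The choice $S=I/\tau$ therefore gives
$$K_*\le\tau/\gamma\le d\lambda/\gamma.\tag{3}$$

If the set $X_*$ of minimizers is bounded, the restriction $S\preceq(\Lambda/\lambda)I$ is automatic. To see this, recall from [11] that (A1)–(A3) imply
$$f_e(x)\ge\tfrac\gamma2\operatorname{dist}(x,X_*)^2.\tag{4}$$
For $x_*\in X_*$, (2) gives $f_e(x_*+tv)\le t^2v^\top S^{-1}v/2$. Letting $t\to\infty$ yields $S\preceq I/\gamma$. In this case $K_*$ is invariant under every invertible affine change of variables. In general, any particular $S$ can be included by enlarging $\Lambda$, at polylogarithmic cost.

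Adaptive SSD (Algorithm 2 below) receives $\lambda$, $\Lambda$, a starting point and a positive upper bound $\Delta_0$ on its gap. Let $x^{(n)}$ be its iterate after $n$ function evaluations.

**Theorem 2 (Convergence of adaptive SSD).** *Assume (A1)–(A3). There are absolute constants $c,C>0$ for which the following hold.*

*(i) $f(x^{(n)})\to f_*$ almost surely and in $L^1$, and $x^{(n)}$ converges almost surely to a minimizer $x_\infty$. Moreover,*
$$\limsup_{n\to\infty}\frac1n\ln f_e(x^{(n)})\le-\frac c{K_*}\qquad\text{a.s.}$$

*(ii) For $\varepsilon\in(0,1)$, the number $n_\varepsilon$ of evaluations after which the method has certified $f_e\le\varepsilon\Delta_0$ satisfies*
$$\mathbb E\,n_\varepsilon\le C\Big(K_*\ln\frac{d\Lambda}\varepsilon+\sqrt{K_*}\,d^4\ln^4(d\Lambda)\Big).\tag{5}$$
*In particular, $\mathbb E\,n_\varepsilon\le 2C\big(K_*\ln(d\Lambda/\varepsilon)+d^8\ln^7(d\Lambda)\big)$.*

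By (3), the coefficient of $\ln(1/\varepsilon)$ is never larger, up to an absolute constant, than in [12] or [1]. It can be smaller by an arbitrary factor. When $d$ and $K_*$ are fixed, the dependence on $\lambda/\gamma$ drops from linear to polylogarithmic. The additive term can dominate on well-scaled problems. Running either earlier method alongside ours gives the better of the two guarantees at twice the cost.

**Corollary 3 (Intrinsic dimension).** *Assume also that $f\in C^2$, and let $d_\infty=\operatorname{rank}\nabla^2f(x_\infty)$. The same algorithm satisfies, with an absolute constant $c>0$,*
$$\limsup_{n\to\infty}\frac1n\ln f_e(x^{(n)})\le-\frac c{d_\infty+1}\qquad\text{a.s.}$$

Neither the ambient dimension nor any condition number appears in this rate.

### 2.2. Adaptive SSD

Like (1) with $\ell=1$, each iteration moves along one random line. The direction is $P_k=B_k^{-1/2}\theta$, where $\theta$ is uniform on the unit sphere and $B_k$ is learned. Three function values on the line determine the step.

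The method runs in epochs, each with a guess $K$ for $K_*$. Let $A$ be a sufficiently large absolute constant, and set
$$L=\ln(Ad\Lambda),\qquad D=dL,\qquad J=AL,\qquad r_0=e^{-J},\qquad M=A^4\sqrt K\,D,$$
$$N=N(K)=\big\lceil A^8(KL+\sqrt K\,D^4)\big\rceil,\qquad \eta=\frac{AD}N,\qquad \zeta=\frac1{A^2K},\qquad \beta=\frac\lambda{d\Lambda N}.$$
Put $w(r)=(1-r)(1-r_0/r)$. Define $\phi$ by $\phi(0)=0$ and
$$\phi'(t)=\begin{cases}0,&t\le-2M,\\ 4+2t/M,&-2M\le t\le-M,\\ 2,&-M\le t\le-1,\\ 1-t,&-1\le t\le1,\\ 0,&t\ge1.\end{cases}$$

**Algorithm 1 (One epoch).**

*Inputs:* $x_0$, a gap bound $\Delta$, a guess $K$. *Initialize:* $B_0=\beta I$, $\delta_0=\Delta$.

For $k=0,\dots,N-1$:

1. Draw independently $\theta$ uniform on the sphere, $r_1$ uniform on $[1/4,1/2]$, $r_2$ uniform on $[0,1]$, and $r_3$ with density $1/(Jr)$ on $[r_0,1]$.
2. For $i=1,2,3$, set $y_i=x_k+r_i\sqrt{\delta_k}\,B_k^{-1/2}\theta$ and $\xi_i=(f(y_i)-f(x_k))/\delta_k$.
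3. Let $x_{k+1}$ be the best of $x_k,y_1,y_2,y_3$.
4. If $|\xi_1|<1$, call the iteration *flat* and set $\delta_{k+1}=e^{-\zeta}\delta_k$. Otherwise call it *steep* and set $\delta_{k+1}=e^{4\zeta}\delta_k$.
5. Set $B_{k+1}=B_k^{1/2}(I+\eta G_k)B_k^{1/2}+\beta I$, where
$$G_k=J\,\phi(\xi_3)\Big[w(r_3)(d\,\theta\theta^\top-I)+\Big(r_3-\frac{r_0}{r_3}\Big)\theta\theta^\top\Big].\tag{6}$$

*Output:* $x_N$.

Define $\Gamma(K)=A^6(L+D^4/\sqrt K)/4$, and let $K_{\max}$ be the least power of two that is at least $d\Lambda$.

**Proposition 4 (Progress in one epoch).** *Assume (A1)–(A3), $f_e(x_0)\le\Delta$ and $1\le K\le K_{\max}$. If a $K$-admissible matrix exists, then with probability at least $7/8$,*
$$f_e(x_N)\le\frac{e^{-\Gamma(K)}}{8\Lambda}\,\Delta.$$

The proof rests on the fact that $\mathbb EG_k$ is a positively weighted average of Hessians of the transformed objective. Steep iterations either lower $f$ or, on average, increase $\det B_k$. On flat iterations, the concavity of $\phi$ and the PL inequality push down $\operatorname{tr}(SB_k)$ for the unknown matrix $S$, which pays for reducing $\delta_k$. Cutting $\phi$ off at a depth proportional to $\sqrt K$ controls the variance and produces the square root in (5).

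An outer loop finds a sufficient guess and certifies the progress.

**Algorithm 2 (Adaptive SSD).**

*Inputs:* $x,\lambda,\Lambda,\Delta_0$. *Initialize:* $\Delta=\Delta_0$, $K=1$.

Repeat:

1. Replace $x$ by the output of Algorithm 1 on $(x,\Delta,K)$.
2. Set $\Delta'=e^{-\Gamma(K)}\Delta$ and $\rho=\sqrt{\lambda\Delta'/\Lambda}$. Compute the forward-difference gradient $\hat g$ at $x$ with increment $\rho/(2\lambda\sqrt d)$.
3. If $\|\hat g\|\le\rho$, *accept*: set $\Delta=\Delta'$ and $K=1$. Otherwise set $K=\min(2K,K_{\max})$.

Each inner iteration takes $O(d^3)$ arithmetic operations, and the storage is $O(d^2)$. The finite-difference error is included in the analysis.

## 3. Examples

**The rate of (1) is attained.** Let $f(x)=x^\top Hx/2$ with $H=\operatorname{diag}(\gamma,\lambda,\dots,\lambda)$ and $\lambda\ge2\gamma$. Start (1) at $e_1$ with any step size $0<\alpha<2\ell/(d\lambda)$, as allowed in [12]. Then $\mathbb Ex_k=(1-\alpha\gamma)^ke_1$, so Jensen's inequality gives
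$$\mathbb Ef(x_k)\ge\big(1-2\ell\gamma/(d\lambda)\big)^{2k}f(x_0).$$
The factor $d\lambda/\gamma$ thus belongs to the method itself. In contrast, $S=H^{-1}/d$ gives $K_*\le d$.

**A badly scaled non-convex objective.** Let $F:\mathbb R^m\to\mathbb R$ satisfy (A1)–(A3) with constants $\lambda_F,\gamma_F$. Let $f(x)=F(Tx)$, where $T\in\mathbb R^{m\times d}$ has singular values $\sigma_1\ge\dots\ge\sigma_m>0$, and put $\chi=\sigma_1/\sigma_m$. We may take $\lambda=\lambda_F\sigma_1^2$ and $\Lambda=\chi^2\lambda_F/\gamma_F$. If $\Pi$ projects onto $\ker T$, the matrix
$$S=(T^\top T+\sigma_m^2\Pi)^{-1}/(m\lambda_F)$$
satisfies $TST^\top=I/(m\lambda_F)$. Hence $K_*\le m\lambda_F/\gamma_F$ for every $T$.

For instance, $F(y)=\sum_i(y_i^2+3\sin^2y_i)$ is non-convex, with $\lambda_F=8$ and $\gamma_F=1/32$ [11]. Since $\nabla^2f(0)=8T^\top T$, we have $\tau/\gamma\ge\chi^2$. The bounds of [1, 12] are therefore at least of order $\chi^2\ln(1/\varepsilon)$, whereas (5) is
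$$O\big(m\ln(1/\varepsilon)+\sqrt m\,d^4\ln^4(d\chi)\big).$$

**Nonlinear least squares.** Suppose $f=\|R\|^2/2$ satisfies (A1)–(A3) with $f_*=0$, where $R:\mathbb R^d\to\mathbb R^m$ is $C^2$. Then $d_\infty\le m$. Corollary 3 gives the asymptotic factor $e^{-c/(m+1)}$ per evaluation, whatever the number and scaling of the parameters.

## 4. Conclusions

Under the hypotheses on $f$ used in [12], a random-direction method can match the trace-norm rate of the best linear coordinates. Learning a suitable covariance costs only $\mathrm{poly}(d,\ln\Lambda)$ additional evaluations, even without convexity.

The result has limits. The constants are large, we have run no experiments, and we do not claim that the power of $d$ in (5) is optimal. The method searches one line at a time, so it gives up the parallelism of (1) with large $\ell$. Finally, our guarantees concern the almost sure rate and the expected number of evaluations. We have not shown that $\mathbb Ef_e(x^{(n)})$ itself decays like $e^{-cn/K_*}$.

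## Appendix A. Proofs of main results

Through the proof of Proposition 4, its hypotheses are in force and $S$ is $K$-admissible. The letter $C$ denotes absolute constants independent of $A$. We impose finitely many absolute lower bounds on $A$.

Since $K\le2d\Lambda$, the parameter choices give
$$\max(N,M^2,\lambda/\beta)\le e^{CL},\qquad A^2D^2M\eta\le\frac1A,\qquad 4\Gamma(K)\le\zeta N\le4A^6D^4.\tag{7}$$
The definition of $\phi$ gives $0\le\phi'\le2$ and
$$|\phi(t)|\le\min(2|t|,3M),\qquad \phi(t)^2\le1+6Mt_-,\qquad \phi(t)\ge\tfrac12\mathbf 1_{t\ge1}-2t_-.\tag{8}$$
The bracket in (6) has Frobenius norm at most $d+1\le 2d$. Thus
$$\|G_k\|_F\le2AD|\phi(\xi_3)|,\qquad \eta\|G_k\|\le6ADM\eta\le\tfrac12.\tag{9}$$
In particular, $B_k\succeq\beta I$ always. The matrices $B_k$ and the numbers $\delta_k^{\pm1}$ are bounded deterministically within an epoch, so the expectations below are finite.

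By (2), the function $y\mapsto y^\top S^{-1}y/2-f(y)$ has a positive semidefinite Hessian almost everywhere. Its gradient is Lipschitz, so it is convex. Therefore
$$f(y+v)\le f(y)+\nabla f(y)^\top v+\tfrac12v^\top S^{-1}v.\tag{10}$$
Taking $v=-S\nabla f(y)$ gives $\nabla f^\top S\nabla f\le2f_e$. Likewise $\|\nabla f\|^2\le2\lambda f_e$. Hence $\tilde S=S+I/(d\lambda)$ satisfies
$$\operatorname{tr}(\tilde S\nabla^2f)\le2\ \text{ a.e.},\qquad \frac{2f_e}K\le\nabla f^\top\tilde S\nabla f\le3f_e,\qquad \operatorname{tr}\tilde S\le\frac{2d\Lambda}\lambda.\tag{11}$$

Define
$$W_k=\frac dA\tilde S^{1/2}B_k\tilde S^{1/2},\qquad \Phi_k=\operatorname{tr}W_k-\ln\det W_k,\qquad h_k=\frac{f_e(x_k)}{\delta_k}.$$
Since $t-\ln t\ge t/2$ for $t>0$, we have $\Phi_k\ge\operatorname{tr}W_k/2\ge0$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Let $q_k$ be the conditional probability that this iteration is steep.

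### The mean of the matrix update

**Lemma 5.** *Let $V:\mathbb R^d\to\mathbb R$ have a locally Lipschitz gradient. Define $G$ by (6) with $V(r_3\theta)$ in place of $\phi(\xi_3)$. Then*
$$\mathbb EG=\int_0^1m(s)\,\mathbb E\nabla^2V(s\theta)\,ds,\qquad \mathbb E\operatorname{tr}G=\int_{r_0}^1\Big(1-\frac{r_0}{r^2}\Big)\mathbb EV(r\theta)\,dr,$$
*where $0\le m\le2/d$ on $[0,1]$ and $m\ge1/(100d)$ on $[1/4,1/2]$.*

*Proof.* The trace identity follows from $\operatorname{tr}(d\,\theta\theta^\top-I)=0$.

Apply the divergence theorem to $\partial_i(V(z)z_j)$ on the ball of radius $r$, and differentiate in $r$. This gives
$$\mathbb E[\nabla V(r\theta)\theta^\top]=\frac1r\mathbb E[V(r\theta)(d\,\theta\theta^\top-I)]+\frac{\partial}{\partial r}\mathbb E[V(r\theta)\theta\theta^\top].$$
Multiply by $w(r)$ and integrate over $[r_0,1]$. The function $w$ vanishes at both endpoints, and $-rw'(r)=r-r_0/r$. Integration by parts therefore yields
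$$\mathbb EG=\int_{r_0}^1w(r)\,\mathbb E[\nabla V(r\theta)\theta^\top]\,dr.$$
The divergence theorem for the Lipschitz functions $\partial_iV$ gives
$$\mathbb E[\nabla V(r\theta)\theta^\top]=\int_0^r(s/r)^{d-1}\,\mathbb E\nabla^2V(s\theta)\,ds.$$
The first identity follows, with $m(s)=\int_{\max(s,r_0)}^1w(r)(s/r)^{d-1}dr$.

Since $0\le w\le1$, we have $m(s)\le s^{d-1}\int_s^1r^{-d}dr\le1/(d-1)\le2/d$. For $s\in[1/4,1/2]$, restrict the integral to $[s,s+s/d]\subset[1/4,3/4]$. On this interval $w\ge1/8$ and $(s/r)^{d-1}\ge1/e$. Thus $m(s)\ge1/(32ed)\ge1/(100d)$. ∎

### One iteration

**Lemma 6.** *If $h_k\le M^2$, then*
$$\mathbb E_k\Big[\frac{\Phi_{k+1}}\eta+4h_{k+1}\Big]\le\frac{\Phi_k}\eta+4h_k+\frac{15}A-\frac{q_k}8.$$

*Proof.* Drop the index $k$ and mark the next state by $+$. Put $p=1-q$ and
$$\xi(y)=\frac{f(y)-f(x)}\delta,\qquad a=\mathbb E_k\frac{f(x)-f(x_+)}\delta.$$
Step 3 gives $\mathbb E_k(\xi_i)_-\le a$ for $i=1,2,3$.

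We apply Lemma 5 to $V(z)=\phi(\xi(y))$, where $y=x+\sqrt\delta B^{-1/2}z$. Almost everywhere,
$$B^{1/2}\nabla^2V(z)B^{1/2}=\phi'(\xi)\nabla^2f(y)+\phi''(\xi)\frac{\nabla f(y)\nabla f(y)^\top}\delta.\tag{12}$$
The breakpoints of $\phi'$ cause no difficulty, because $\nabla f=0$ almost everywhere on each level set of $f$.

*The trace.* The function $\phi''$ is nonzero on only two intervals.

- On $|\xi|<1$, we have $\phi''=-1$ and $f_e(y)\ge\delta(h-1)$.
- On $-2M<\xi<-M$, we have $\phi''=2/M$ and $f_e(y)\le\delta h\le\delta M^2$. By (11), $\phi''\,\nabla f^\top\tilde S\nabla f/\delta\le6M\le6\xi_-$ there.

By (11) and $K\ge1$, the trace of $\tilde S$ times (12) is therefore at most
$$6+6\xi_--\frac{2h}K\mathbf 1_{|\xi|<1}.$$
The term $\beta I$ in step 5 adds at most $2d/(AN)\le\eta/A$ to $\operatorname{tr}W$. Use the bounds on $m$, and recall that $r_2$ is uniform on $[0,1]$ and $r_1$ is uniform on an interval of length $1/4$. We obtain
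$$\frac{\mathbb E_k\operatorname{tr}W_+-\operatorname{tr}W}\eta\le\frac1A\Big(13+12a-\frac{hp}{200K}\Big).\tag{13}$$

*The determinant.* Since $B\succeq\beta I$ and $\|\nabla f(x)\|^2\le2\lambda h\delta$, for $0\le r\le1$ we have
$$|V(r\theta)|\le2r\sqrt{2\lambda h/\beta}+r^2\lambda/\beta\le e^{CL}r.$$
The trace identity in Lemma 5 then gives
$$\mathbb E_k\operatorname{tr}G\ge\mathbb E_k\phi(\xi_2)-e^{CL}r_0(1+J)\ge\mathbb E_k\phi(\xi_2)-\frac1A.$$
The last step uses $r_0=e^{-AL}$ and $L\ge\ln A$. Next,
$$\mathbb P_k(\xi_2\ge1)\ge\tfrac14\mathbb P_k(\xi_1\ge1)\ge\tfrac14(q-a),$$
so (8) gives $\mathbb E_k\phi(\xi_2)\ge q/8-17a/8$. By (7)–(9),
$$\eta\,\mathbb E_k\|G\|_F^2\le4A^2D^2\eta(1+6Ma)\le\frac1A+a.$$
For symmetric $X$ with $\|X\|\le1/2$, we have $\ln\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$. Adding $\beta I$ only increases the determinant. Therefore
$$\frac{\mathbb E_k\ln\det W_+-\ln\det W}\eta\ge\frac q8-\frac{25}8a-\frac2A.\tag{14}$$

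*The gap.* The number $\delta$ decreases only on flat iterations, and $e^\zeta-1\le2\zeta$. Hence
$$\mathbb E_kh_+-h\le-a+2\zeta hp.\tag{15}$$

Subtract (14) from (13) and add four times (15). The resulting upper bound is
$$\frac{15}A-\frac q8+\Big(\frac{12}A-\frac78\Big)a+\Big(\frac8{A^2}-\frac1{200A}\Big)\frac{hp}K.$$
Both parentheses are non-positive when $A\ge1600$. ∎

### Control of the normalized gap

**Lemma 7.** *Let $\bar h=A^5KD$. If $\operatorname{tr}(SB_k)\le A^2L$, then $\mathbb E_kh_{k+1}^4\le h_k^4+8\zeta\bar h^4$.*

*Proof.* We keep the notation of the preceding proof. If $h<\bar h$, the claim follows from $h_+\le e^\zeta h$. Suppose $h\ge\bar h$. We first show that $q\ge1/4$.

The density of $z=r_1\theta$ is proportional to $\|z\|^{1-d}$ on $1/4\le\|z\|\le1/2$. Its distributional derivative along a unit vector $u$, including the two boundary jumps, has total mass
$$\mathbb E|\theta^\top u|\,\big(4(d-1)\ln2+8\big)\le8\sqrt d.$$
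Translating $z$ by a vector $b$ thus changes any probability by at most $4\sqrt d\,\|b\|$.

Let $v\sim\mathcal N(0,S)$ be independent of $z$. Set $t=1/(A^2\sqrt D)$ and $y'=y_1+t\sqrt\delta\,v$. This translates $z$ by $tB^{1/2}v$. The laws of $y'$ and $y_1$ therefore differ in total variation by at most
$$4\sqrt d\,t\sqrt{\operatorname{tr}(SB)}\le4/A.$$
By (10),
$$\xi(y')\le\xi(y_1)+\frac t{\sqrt\delta}\nabla f(y_1)^\top v+\frac{t^2}2v^\top S^{-1}v.$$

Condition on a value of $y_1$ with $|\xi(y_1)|<1$. The middle term is a centered Gaussian with variance at least $2t^2(h-1)/K\ge A$. It is at most $-3$ with probability at least $1/2-2/\sqrt A$. By Markov's inequality, the last term exceeds $1$ with probability at most $t^2d/2\le1/A$. If the middle term is at most $-3$ and the last is at most $1$, then $\xi(y')\le-1$. Consequently,
$$q\ge(1-q)\Big(\frac12-\frac2{\sqrt A}-\frac1A\Big)-\frac4A.$$
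For large $A$ this implies $q\ge1/4$.

Since $f(x_+)\le f(x)$, it follows that
$$\mathbb E_kh_+^4\le h^4\big(\tfrac34e^{4\zeta}+\tfrac14e^{-16\zeta}\big)\le h^4(1-\zeta+44\zeta^2)\le h^4.\qquad∎$$

### Proof of Proposition 4

Let $Q_k$ count the steep iterations before time $k$, and put
$$Y_k=\Phi_k/\eta+4h_k+Q_k/8\ge0.$$
Let $\sigma$ be the first $k$ at which $h_k>M^2$, or $Y_k>N/80$, or $k=N$.

Initially $h_0\le1$, $\operatorname{tr}W_0\le1$ and $W_0\succeq I/(Ad\Lambda N)$. By (7), $\Phi_0\le CD$, and so $Y_0\le CN/A$. Summing Lemma 6 up to $\sigma$ gives
$$\mathbb EY_\sigma\le Y_0+15N/A\le CN/A.$$
Hence $\mathbb P(Y_\sigma>N/80)\le C/A$.

For $k<\sigma$ we have $\Phi_k\le\eta N/80=AD/80$. It follows that $\operatorname{tr}(SB_k)\le2A\Phi_k/d\le A^2L$, so Lemma 7 applies. With (7), it gives
$$\mathbb P(h_\sigma>M^2)\le\frac{1+8\zeta N\bar h^4}{M^8}\le\frac{33A^{26}K^4D^8}{A^{32}K^4D^8}=\frac{33}{A^6}.$$

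For large $A$, with probability at least $7/8$ neither event occurs. In that case $\sigma=N$, $h_N\le M^2$ and $Q_N\le N/10$. Thus
$$\ln(\delta_N/\delta_0)=\zeta(5Q_N-N)\le-\zeta N/2\le-2\Gamma(K),$$
and $f_e(x_N)\le M^2e^{-2\Gamma(K)}\Delta$. Finally, $8\Lambda M^2\le e^{CL}\le e^{\Gamma(K)}$, because $\Gamma(K)\ge A^6L/4$. ∎

### Proof of Theorem 2

The constant $A$ is now fixed, and constants may depend on it.

*The test.* By (A1), $\|\hat g-\nabla f(x)\|\le\rho/4$. If the test accepts, (A3) gives
$$f_e(x)\le\frac{(5\rho/4)^2}{2\gamma}\le\Delta'.$$
Since $f$ never increases along the iterates, $f_e(x)\le\Delta$ holds throughout the run. Conversely, the conclusion of Proposition 4 gives $\|\nabla f(x)\|^2\le2\lambda f_e(x)\le\rho^2/4$, which forces acceptance.

Let $K_0\ge1$ be the least power of two for which an admissible matrix exists. Then $K_0\le2K_*$, and $K_0\le K_{\max}$ by (3). Admissibility persists when $K$ increases. Hence every epoch with $K\ge K_0$ is accepted with conditional probability at least $7/8$.

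*Rounds.* A round starts with $K=1$ and ends at the next acceptance. An epoch and its test cost at most $3N(K)+d+1\le4N(K)$ evaluations. Put $N_0=N(K_0)$.

For $K\le K_0$ we have $N(K)\le2\sqrt{K/K_0}\,N_0$. The epochs of a round up to the first with guess $K_0$ therefore cost at most $CN_0$ in total. The $j$-th epoch after these costs at most $4\cdot2^jN_0$ and is reached with conditional probability at most $8^{-j}$. Since $\sum_j2^j8^{-j/2}<\infty$, Minkowski's inequality shows that the cost $Z$ of a round satisfies
$$\mathbb E[Z\mid\text{past}]\le\mathbb E[Z^2\mid\text{past}]^{1/2}\le CN_0.\tag{16}$$

Call a round *good* if it ends with a guess $K\le K_0$. Given the past, a round is good with probability at least $7/8$. Since $\Gamma$ is decreasing, a good round lowers $\ln\Delta$ by at least $\Gamma(K_0)$. Also,
$$N_0\le8A^2K_0\,\Gamma(K_0).\tag{17}$$

*Part (ii).* It suffices to complete $b=\lceil\ln(1/\varepsilon)/\Gamma(K_0)\rceil$ good rounds. By optional stopping, this takes at most $8b/7$ rounds in expectation. Whether a round is needed is known before it starts, so (16) and (17) give
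$$\mathbb E\,n_\varepsilon\le CN_0b\le C\big(N_0+K_0\ln(1/\varepsilon)\big).$$
Since $L\le C\ln(d\Lambda)$, this is (5). The second form follows from the arithmetic–geometric mean inequality.

*Part (i).* Averages of martingale differences with uniformly bounded second moments tend to zero almost surely [5]. Apply this to the centered round costs and the centered indicators of good rounds. Almost surely, for all large $j$, the first $j+1$ rounds cost at most $CN_0j$, and at least $j/2$ of the first $j$ are good. With (17), this gives
$$\limsup_{n\to\infty}\frac1n\ln\Delta^{(n)}\le-\frac c{K_0},\tag{18}$$
where $\Delta^{(n)}$ is the bound held after $n$ evaluations. This proves the stated rate and almost sure convergence of the values. Dominated convergence gives convergence in $L^1$.

Within an epoch, $\delta_k\le e^{4\zeta N}\Delta$ and $B_k\succeq\beta I$. Only finitely many guesses occur. Every trial step therefore has length at most $R_1\sqrt\Delta$, where $R_1$ depends only on $d,\lambda,\Lambda$. By (18), the step lengths are almost surely summable. The iterates converge, and their limit is a minimizer by continuity. ∎

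### Proof of Corollary 3

*Localization.* Proposition 4 needs (2) only on the ball of radius $R_2\sqrt\Delta$ about $x_0$, for some $R_2=R_2(d,\lambda,\Lambda)$. Indeed, its proof uses (2) in three places:

- at possible trial points, which lie within $NR_1\sqrt\Delta$ of $x_0$;
- in (10) with $v=-S\nabla f(y)$, at trial points with $f_e(y)\le\Delta$, where $\|v\|\le\Lambda\sqrt{2\Delta/\lambda}$;
- in Lemma 7 on the event $t^2v^\top S^{-1}v\le2$, where $\|y'-y_1\|\le\sqrt{2\delta_k\Lambda/\lambda}$.

Fix an open ball $U$ with rational center and radius. Fix also a power of two $K_0\le K_{\max}$ for which some matrix is $K_0$-admissible on $U$. For accounting purposes, truncate each round just before its first epoch whose ball is not contained in $U$, and declare truncated rounds good.

The truncated costs satisfy (16), and each round is still good with conditional probability at least $7/8$. On the event $x_\infty\in U$, only finitely many rounds are truncated. Thus (18) holds almost surely on that event, with this $K_0$. There are countably many pairs $(U,K_0)$, so the conclusion holds for all of them simultaneously.

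*A local admissible matrix.* Let $x_*$ be any minimizer. Let $H=\nabla^2f(x_*)\succeq0$ have rank $s$, and let $\Pi$ project onto $\ker H$. Expanding (A3) along an eigenvector shows that every nonzero eigenvalue of $H$ is at least $\gamma$. Set
$$S=\frac{(H+\gamma\Pi)^{-1}}{2(s+1)}\preceq\frac I\gamma.$$
Then $\|S^{1/2}HS^{1/2}\|_*<1/2$, so the first condition in (2) holds near $x_*$.

For $y$ near $x_*$, let $\bar y$ be a nearest minimizer and put $u=y-\bar y$. As $y\to x_*$, continuity of the Hessian gives
$$\nabla f(y)=Hu+o(\|u\|),\qquad f_e(y)=\tfrac12u^\top Hu+o(\|u\|^2).$$
By (4), $\|u\|^2\le2f_e(y)/\gamma$. Hence
$$\nabla f(y)^\top S\nabla f(y)=\frac{u^\top Hu}{2(s+1)}+o(\|u\|^2)=(1+o(1))\frac{f_e(y)}{s+1}.$$
So $S$ is $4(s+1)$-admissible on some rational ball containing $x_*$.

Apply this at $x_*=x_\infty$, with $K_0$ the least power of two that is at least $4(d_\infty+1)$. If $K_0\le K_{\max}$, the localized form of (18) proves the claim. Otherwise $K_*\le K_{\max}<8(d_\infty+1)$, and the claim follows from Theorem 2(i). ∎

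## References

1. S. Akiyama, *Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions*, arXiv:2612.06907.
2. E. H. Bergou, E. Gorbunov and P. Richtárik, *Stochastic three points method for unconstrained smooth minimization*, SIAM J. Optim., 30 (2020).
3. R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989).
4. I. Rechenberg, *Evolutionsstrategie*, Frommann-Holzboog, 1973.
5. P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
6. H. Fokkema, D. van der Hoeven, T. Lattimore and J. J. Mayo, *Online Newton method for bandit convex optimisation*, COLT, 2024.
7. W. Gao, Y.-C. Chu, Y. Ye and M. Udell, *Gradient methods with online scaling*, COLT, 2025.
8. T. Glasmachers and O. Krause, *Convergence analysis of the Hessian estimation evolution strategy*, Evol. Comput., 30 (2022).
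9. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song and Q. Zhang, *Gradientless descent: high-dimensional zeroth-order optimization*, ICLR, 2020.
10. N. Hansen and A. Ostermeier, *Completely derandomized self-adaptation in evolution strategies*, Evol. Comput., 9 (2001).
11. H. Karimi, J. Nutini and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, ECML/PKDD, 2016.
12. D. Kozak, S. Becker, A. Doostan and L. Tenorio, *Stochastic subspace descent*, arXiv:1904.01145.
13. D. Kozak, S. Becker, A. Doostan and L. Tenorio, *A stochastic subspace approach to gradient-free optimization in high dimensions*, Comput. Optim. Appl., 79 (2021).
14. F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, *Searching for optimal per-coordinate step-sizes with multidimensional backtracking*, NeurIPS, 2023.
15. T. Lattimore and A. György, *A second-order method for stochastic bandit convex optimisation*, COLT, 2023.
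16. J. C. H. Lee and P. Valiant, *Optimizing star-convex functions*, FOCS, 2016.
17. Y. T. Lee, A. Sidford and S. Vempala, *Efficient convex optimization with membership oracles*, COLT, 2018.
18. D. Leventhal and A. Lewis, *Randomized Hessian estimation and directional search*, Optimization, 60 (2011).
19. G. Omiya, P.-L. Poirion and A. Takeda, *Randomized subspace Nesterov accelerated gradient*, arXiv:2605.00740.
20. *Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness*, arXiv:2612.46709.
21. S. U. Stich, C. L. Müller and B. Gärtner, *Variable metric random pursuit*, Math. Program., 156 (2016).
22. D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters and J. Schmidhuber, *Natural evolution strategies*, JMLR, 15 (2014).
23. H. Ye and T. Zhang, *Mirror natural evolution strategies*, arXiv preprint, 2019.
24. P. Yue, L. Yang, C. Fang and Z. Lin, *Zeroth-order optimization with weak dimension dependency*, arXiv:2307.05753.
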